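# A Short Convergence Proof for a Nonsmooth Trust-Region Method with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the global convergence theorem of Akbari, Peyghami and Yousefpour for Ltrust, their trust region method for locally Lipschitz functions. Assume that the initial level set is bounded, the model matrices are uniformly bounded and uniformly positive definite, and the acceptance threshold $c_2$ does not exceed the Armijo constant $c_1$. Then, in every infinite run, the radii tend to zero and all limit points are Clarke stationary. The proof rests on two monotone quantities. The condition $c_2\le c_1$ is absent from the published statement, but the published proof uses a stronger one. It cannot be dropped: for every pair $c_1<c_2$, we give a convex function of one variable and a choice of the other parameters for which the iterates converge to a nonstationary point.

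**Key words:** *nonsmooth trust region method, Lipschitz functions, Goldstein subdifferential, CG-Steihaug method, global convergence*

**Mathematics Subject Classification:** *49J52, 90C26*

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and consider the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Trust region (TR) methods for (1.1) differ mainly in what replaces the gradient in the model. Qi and Sun [14] used an iteration function. Akbari, Yousefpour and Peyghami [3] used an approximate shortest element of the Goldstein subdifferential, computed as in [13], and obtained the algorithm Ntrust. Related methods were analyzed by Grohs and Hosseini [10] on Riemannian manifolds, and by Christof, De los Reyes and Meyer [5], whose method switches between two models and resets the radius after successful steps. In [2], Akbari, Peyghami and Yousefpour added a backtracking line search to Ntrust and called the result Ltrust. Their main result, [2, Theorem 4.2], asserts that the limit points of Ltrust are Clarke stationary.

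The only proof of that theorem known to us is the one in [2], which adapts the analysis in [3]. It begins with a lemma, proved by nested contradictions, on the lower limit of the norms of the model gradients. An argument with two interlaced subsequences then treats the model gradients along a convergent subsequence of iterates. Another contradiction treats the radii along that subsequence, and a passage to the limit finishes the proof. Successful steps and line search steps are estimated separately.

In this paper, we treat the radii first, and the rest becomes short. The radius is contracted infinitely often. The quantity $f(x_k)+\mu\Delta_k^2$ is monotone for a suitable $\mu>0$, so the radii converge, necessarily to zero. A second monotone quantity then confines the iterates near any nonstationary limit point, where no further contraction is possible. No limit of the model gradients is taken, and the line search enters only through the fact that it does not increase $f$.

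We keep the hypotheses of [2, Theorem 4.2], namely a bounded level set and two-sided uniform bounds on the model matrices. We also state one condition on the parameters, $c_2\le c_1$. The proof of [2, Lemma 4.1] supposes that $c_1\ge 1-\alpha(1-c_2)$ for a constant $\alpha\in(0,1)$, which forces $c_2<c_1$, so our condition is weaker than the one used there. Without it the printed theorem is false, as Section 5 shows.

The devices we use are known. Proving first that the radii vanish is customary in derivative-free optimization [7], including the nonsmooth method of Larson, Menickelly and Zhou [12]. A potential combining $f(x_k)$ and $\Delta_k^2$ is used by Chen, Menickelly and Scheinberg [4]. Confining the iterates by bounding step lengths with decreases of $f$ is familiar from [1, 11], and an estimate of this kind also appears in [2, (4.16)]. Our contribution is the short argument that these ideas give for Ltrust, together with the exact condition on $c_1$ and $c_2$.

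Section 2 collects the background, and Section 3 states the algorithm. The convergence proof is in Section 4, the counterexample is in Section 5, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean. We write $\partial f(x)$ for the Clarke subdifferential and call $x$ *stationary* if $0\in\partial f(x)$. The Goldstein subdifferential [9] is

$$\partial_\varepsilon f(x)=\operatorname{conv}\{v:\ v\in\partial f(y),\ \|y-x\|\le\varepsilon\}.$$

The set $\partial f(x)$ is nonempty, compact and convex, and the map $\partial f$ is upper semicontinuous [6, Propositions 2.1.2 and 2.1.5]. Hence, if $x^*$ is not stationary, there are $r,\gamma>0$ such that

$$\|v\|\ge\gamma\quad\text{for all } v\in\partial_{2r}f(x^*). \tag{2.1}$$

Indeed, let $2\gamma=\operatorname{dist}(0,\partial f(x^*))$. The closed $\gamma$-neighborhood of $\partial f(x^*)$ is convex and contains $\partial f(y)$ for all $y$ near $x^*$.

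Ltrust calls two subroutines. The first is the MY algorithm of Mahdavi-Amiri and Yousefpour [13]; see also [8, Section 2.2]. Given $x$, $\Delta>0$, $\delta>0$ and $c_1\in(0,1)$, it starts from a subgradient at $x$ and collects further subgradients until it can return a vector $v\in\partial_\Delta f(x)$ with

$$\|v\|\le\delta\qquad\text{or}\qquad f(x)-f\Big(x-\Delta\frac{v}{\|v\|}\Big)\ge c_1\Delta\|v\|. \tag{2.2}$$

Such a vector always exists: the shortest element of $\partial_\Delta f(x)$ is one [9]. As in [2], we take each call to return an answer; termination of the inner search is a separate question, studied in [8]. The convergence proof uses nothing else about how $v$ is found.

The second subroutine is the CG-Steihaug method [15]. Let $v\ne0$, and let $B$ be symmetric positive definite with $\|B\|\le M$. The method approximately maximizes the predicted reduction

$$q(p)=-v^Tp-\tfrac12p^TBp\qquad\text{subject to }\|p\|\le\Delta .$$

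Its output $p$ satisfies

$$q(p)\ge\tfrac12\|v\|\min\{\Delta,\|v\|/M\}, \tag{2.3}$$

$$p=-\Delta\,v/\|v\|\quad\text{whenever }\|v\|\ge M\Delta. \tag{2.4}$$

These standard facts, also used in [2], come from the first step of the method. That step maximizes $q$ on the feasible part of the ray through $-v$, so its length is $\min\{\Delta,\|v\|^3/v^TBv\}\ge t$, where $t=\min\{\Delta,\|v\|/M\}$. The method stops on reaching the boundary, which gives (2.4). Later steps do not decrease $q$, so $q(p)\ge t\|v\|-Mt^2/2\ge t\|v\|/2$, which is (2.3).

## 3 The Ltrust Algorithm

We restate the method of [2], writing $q_k=-v_k^Tp_k-\frac12p_k^TB_kp_k$.

**Algorithm 3.1: Ltrust**

**Step 0:** Choose $x_1\in\mathbb R^n$, $\Delta_0,\Delta_1>0$, $c_1,\delta_1,\theta_\Delta,\theta_\delta,\varrho\in(0,1)$, $0<c_2<c_3<1$ and $c_4>1$. Put $B_1=I$ and $k=1$.

**Step 1:** Obtain $v_k\in\partial_{\Delta_k}f(x_k)$ satisfying (2.2) with $(x,\Delta,\delta)=(x_k,\Delta_k,\delta_k)$.

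**Step 2:** Stop if $v_k=0$. If $\|v_k\|\le\delta_k$, the iteration is *null*: put $x_{k+1}=x_k$, $B_{k+1}=B_k$, $\Delta_{k+1}=\theta_\Delta\Delta_k$ and $\delta_{k+1}=\theta_\delta\delta_k$, increase $k$ and return to Step 1. Otherwise put $\delta_{k+1}=\delta_k$.

**Step 3:** Compute $p_k$ by the CG-Steihaug method from $v_k$, $B_k$ and $\Delta_k$.

**Step 4:** If $f(x_k)-f(x_k+p_k)\ge-c_1v_k^Tp_k$, go to Step 5. Otherwise perform a *line search*: let $\alpha$ be the first of $1,\varrho,\varrho^2,\dots$ such that
$$\alpha<\Delta_k\quad\text{or}\quad f(x_k)-f(x_k-\alpha v_k/\|v_k\|)\ge c_1\alpha\|v_k\|.$$
Put $x_{k+1}=x_k-\max\{\alpha,\Delta_k\}\,v_k/\|v_k\|$ and $\Delta_{k+1}=\theta_\Delta\Delta_k$, and go to Step 6.

**Step 5:** Let $\rho_k=(f(x_k)-f(x_k+p_k))/q_k$. If $\rho_k<c_2$, put $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_\Delta\Delta_k$. Otherwise the iteration is *successful*: put $x_{k+1}=x_k+p_k$ and
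$$\Delta_{k+1}=\begin{cases}\min\{\Delta_0,c_4\Delta_k\}&\text{if }\rho_k>c_3\text{ and }\|p_k\|=\Delta_k,\\ \Delta_k&\text{otherwise.}\end{cases}$$

**Step 6:** Form $B_{k+1}$ by the BFGS update, using subgradients at $x_k$ and $x_{k+1}$, or keep $B_k$ if the curvature condition fails. Increase $k$ and return to Step 1.

**Remark 3.1.** At three points, the displays in Section 2 of [2] differ from what its convergence analysis uses. We follow the analysis.

- The stopping tolerance $\eta$ is zero, as in the conclusion of [2, Theorem 4.2]. Remark 4.4 covers $\eta>0$.
- The direction in (2.2) is normalized, as required by [2, Remark 2.2 and (4.9)], although [2, (2.2)] is displayed without normalization.
- A tie $\rho_k=c_2$ counts as a success, as in [2, Section 4]. Step 5 as printed there would leave both the point and the radius unchanged.

## 4 Convergence Analysis

Let $\mathcal K_1$ be the set of successful iterations, $\mathcal K_2$ the set of line search iterations, and $\bar{\mathcal K}=\mathcal K_1\cup\mathcal K_2$. We assume that $c_2\le c_1$ and that, for some $\bar m,M>0$,

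$$\bar m\|p\|^2\le p^TB_kp\le M\|p\|^2\qquad\text{for all }k\text{ and all }p\in\mathbb R^n. \tag{4.1}$$

Every completed iteration outside $\mathcal K_1$ is a *contraction*, meaning that $\Delta_{k+1}=\theta_\Delta\Delta_k$. For $k\in\mathcal K_1$, (2.3) gives

$$f(x_k)-f(x_{k+1})\ge\frac{c_2}{2}\|v_k\|\min\{\Delta_k,\|v_k\|/M\}. \tag{4.2}$$

A line search also decreases $f$, by its own test if $\alpha\ge\Delta_k$ and by (2.2) otherwise. The remaining iterations do not move the point. Thus $f(x_k)$ is nonincreasing.

**Lemma 4.1.** *Assume (4.1) and $c_2\le c_1$, and put $\mu=c_2\bar m^2/(8Mc_4^2)$.*

*(a) If $\Delta_{k+1}>\Delta_k$, then $f(x_k)-f(x_{k+1})\ge\mu\Delta_{k+1}^2$.*

*(b) If iteration $k$ is not null and $\|v_k\|\ge M\Delta_k$, then $k\in\mathcal K_1$ and*
$$f(x_k)-f(x_{k+1})\ge c_1\|v_k\|\,\|x_{k+1}-x_k\|.$$

*Proof.* (a) Here $k\in\mathcal K_1$, $\|p_k\|=\Delta_k$ and $\Delta_{k+1}\le c_4\Delta_k$. From $0<q_k\le\|v_k\|\Delta_k-\bar m\Delta_k^2/2$ we get $\|v_k\|\ge\bar m\Delta_k/2$. Since $\bar m\le M$, the right side of (4.2) is at least $c_2\bar m^2\Delta_k^2/(8M)\ge\mu\Delta_{k+1}^2$.

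(b) By (2.4), $x_k+p_k$ is exactly the point tested in (2.2). Hence
$$f(x_k)-f(x_k+p_k)\ge c_1\|v_k\|\|p_k\|=-c_1v_k^Tp_k\ge c_2q_k,$$
and $p_k$ passes the tests of Steps 4 and 5. $\square$

**Theorem 4.2.** *Let $f$ be locally Lipschitz with $\mathcal L=\{x:f(x)\le f(x_1)\}$ bounded. Assume (4.1) and $c_2\le c_1$. Then either Ltrust stops at some $k_0$ with $v_{k_0}=0$, or it generates an infinite bounded sequence $\{x_k\}$ with $\Delta_k\to0$. In the second case, $0\in\partial f(x^*)$ for every limit point $x^*$ of $\{x_k\}$, and in particular for every limit point of $\{x_k\}_{k\in\bar{\mathcal K}}$.*

*Proof.* Suppose that the algorithm does not stop. The iterates lie in the compact set $\mathcal L$, so $f(x_k)$ decreases to a finite limit $f^*$.

*(i) Infinitely many iterations lie outside $\mathcal K_1$.* Otherwise there is an $N$ such that all $k\ge N$ are successful. For these $k$ we have $\|v_k\|>\delta_k=\delta_N$ and $\Delta_k\ge\min\{\Delta_0,\Delta_N\}$. By (4.2), each of them lowers $f$ by at least a fixed positive amount, which is impossible.

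*(ii) The radii tend to zero.* The sequence $f(x_k)+\mu\Delta_k^2$ is nonincreasing. This is clear when $\Delta_{k+1}\le\Delta_k$, and follows from Lemma 4.1(a) otherwise. The sequence is bounded below by $f^*$, so it converges, and therefore $\Delta_k$ converges. By (i), $\Delta_{k+1}=\theta_\Delta\Delta_k$ infinitely often, so the limit is zero.

*(iii) Limit points are stationary.* Suppose that a limit point $x^*$ is not stationary, and take $r,\gamma$ from (2.1). Only finitely many null iterations have $\|v_k\|\ge\gamma$, since each of them has $\delta_k\ge\gamma$ and multiplies the nonincreasing tolerance $\delta_k$ by $\theta_\delta$. Choose $N$ beyond all of them and, by (ii), so large that $\Delta_k\le\min\{r,\gamma/M\}$ for $k\ge N$. Define

$$E_k=\|x_k-x^*\|+\frac{f(x_k)-f^*}{c_1\gamma}.$$

Let $k\ge N$ and $E_k\le r$. Then $\|x_k-x^*\|\le r$, so $v_k\in\partial_{2r}f(x^*)$ and $\|v_k\|\ge\gamma\ge M\Delta_k$. By the choice of $N$, the iteration is not null. Lemma 4.1(b) gives $k\in\mathcal K_1$ and

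$$E_{k+1}-E_k\le\|x_{k+1}-x_k\|-\frac{f(x_k)-f(x_{k+1})}{c_1\gamma}\le0 .$$

Since $x^*$ is a limit point and $f(x_k)\to f^*$, some $k\ge N$ does satisfy $E_k\le r$. By induction, every later iteration belongs to $\mathcal K_1$. This contradicts (i). $\square$

**Remark 4.3.** The statement in [2] presumes that $\bar{\mathcal K}$ is infinite when the algorithm does not stop. This need not be so: for $f(x)=|x|$ and $x_1=0$, the choice $v_k=\delta_k$ is admissible at every iteration. Theorem 4.2 covers this case too. If $\bar{\mathcal K}$ is finite in an infinite run, then $x_k$ is eventually constant, and its final value is stationary.

**Remark 4.4.** Under the hypotheses of Theorem 4.2, the stopping test $\|v_k\|\le\eta$ with $\eta>0$ is met after finitely many iterations. Otherwise only finitely many iterations are null, and (ii) and Lemma 4.1(b) put all large $k$ in $\mathcal K_1$, contrary to (i).

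**Remark 4.5.** The proof allows the line search to be replaced by any move that does not increase $f$. Taking $x_{k+1}=x_k$ gives the same theorem for Ntrust [2, Algorithm 2.1], under the same hypotheses and conventions.

## 5 A Counterexample for $c_1<c_2$

The following example adapts a construction that Christof, De los Reyes and Meyer gave for a different TR method [5, Section 2.2 of the arXiv version]. It has infinitely many successful iterations, so it also applies when the conclusion is restricted to $\bar{\mathcal K}$.

**Proposition 5.1.** *Let $0<c_1<c_2<1$. There are a convex function $f:\mathbb R\to\mathbb R$ with bounded level sets, a starting point and values of the other parameters such that $B_k=1$ for all $k$, the set $\mathcal K_1$ is infinite, and Ltrust converges to a nonstationary point.*

*Proof.* Let
$$f(x)=\max\{x,\ c_1x,\ -x-2\}.$$
Then $f(x)=x$ for $x\ge0$ and $f(x)=c_1x$ on $[-1,0]$, so $0\notin\partial f(0)=[c_1,1]$. Choose $\theta\in(0,1/2)$ with $(c_1+2\theta)/(1-\theta)<c_2$, and set
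$$\theta_\Delta=\theta,\qquad c_4=\frac1{2\theta},\qquad\Delta_0=1,\qquad\Delta_1=2\theta,\qquad x_1=4\theta^2 .$$
The remaining parameters are arbitrary. As long as the iterates are positive, their subgradients equal $1$, so the BFGS update is skipped and $B_k=1$.

Suppose that $x_k=2\theta\Delta_k$ and $\Delta_k\le2\theta$, as is the case for $k=1$. Then $x_k-\Delta_k\in(-1,0)$, and
$$f(x_k)-f(x_k-\Delta_k)=\big(c_1+2\theta(1-c_1)\big)\Delta_k\ge c_1\Delta_k .$$
The MY algorithm therefore accepts its initial subgradient $v_k=1>\delta_k$. By (2.4), $p_k=-\Delta_k$, and this step passes the test in Step 4. However,
$$\rho_k=\frac{c_1+2\theta(1-c_1)}{1-\Delta_k/2}\le\frac{c_1+2\theta}{1-\theta}<c_2 .$$
Hence $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k=x_k/2$.

The next trial point lies in the region where $f(x)=x$. Thus $v_{k+1}=1$, $p_{k+1}=-\Delta_{k+1}$, the test in Step 4 is passed, and $\rho_{k+1}=1/(1-\Delta_{k+1}/2)>c_3$. This iteration is successful and gives
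$$x_{k+2}=x_k/2,\qquad\Delta_{k+2}=c_4\theta\Delta_k=\Delta_k/2 .$$
By induction, every even iteration is successful and $x_k\to0$. $\square$

The failure is easy to repair. If $c_1<c_2$, call the MY algorithm with the constant $c_2$ in place of $c_1$. The trial step in Lemma 4.1(b) then decreases $f$ by at least $c_2\|v_k\|\|p_k\|$ and passes both tests. The rest of Section 4 is unchanged.

## 6 Conclusions

With a bounded level set, the matrix bounds (4.1) and $c_2\le c_1$, the convergence of Ltrust follows from two monotone quantities. The first forces the radii to zero. The second shows that a nonstationary limit point would make every late iteration successful, which is impossible. The condition $c_2\le c_1$ describes exactly the pairs $(c_1,c_2)$ for which the theorem holds for all choices of the other data. The same proof covers Ntrust and any replacement of the line search that does not increase the objective.

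## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005) 531–547.

[2] Z. Akbari, M. Reza Peyghami and R. Yousefpour, A new nonsmooth trust-region method equipped with a line search for minimizing locally Lipschitz functions, *Pac. J. Optim.* 14 (2018) 551–565.

[3] Z. Akbari, R. Yousefpour and M. Reza Peyghami, A new nonsmooth trust region algorithm for locally Lipschitz unconstrained optimization problems, *J. Optim. Theory Appl.* 164 (2015) 733–754.

[4] R. Chen, M. Menickelly and K. Scheinberg, Stochastic optimization using a trust-region method and random models, *Math. Program.* 169 (2018) 447–487.

[5] C. Christof, J.C. De los Reyes and C. Meyer, A non-smooth trust-region method for locally Lipschitz functions with application to optimization problems constrained by variational inequalities, *SIAM J. Optim.* 30 (2020) 2163–2196; arXiv:1711.03208.

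[6] F.H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[7] A.R. Conn, K. Scheinberg and L.N. Vicente, Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points, *SIAM J. Optim.* 20 (2009) 387–415.

[8] B. Gebken, A note on the convergence of deterministic gradient sampling in nonsmooth optimization, arXiv:2312.12032.

[9] A.A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Program.* 13 (1977) 14–22.

[10] P. Grohs and S. Hosseini, Nonsmooth trust region algorithms for locally Lipschitz functions on Riemannian manifolds, *IMA J. Numer. Anal.* 36 (2016) 1167–1192.

[11] K.C. Kiwiel, Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization, *SIAM J. Optim.* 18 (2007) 379–388.

[12] J. Larson, M. Menickelly and B. Zhou, Manifold sampling for optimizing nonsmooth nonconvex compositions, *SIAM J. Optim.* 31 (2021) 2638–2664; arXiv:2011.01283.

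[13] N. Mahdavi-Amiri and R. Yousefpour, An effective nonsmooth optimization algorithm for locally Lipschitz functions, *J. Optim. Theory Appl.* 155 (2012) 180–195.

[14] L. Qi and J. Sun, A trust region algorithm for minimization of locally Lipschitzian functions, *Math. Program.* 66 (1994) 25–43.

[15] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, *SIAM J. Numer. Anal.* 20 (1983) 626–637.
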